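# Stable Roommates with Contracts, Transfers, and Ties

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Abeledo and Blum solved the stable roommates problem by rounding fractional stable matchings. We extend this approach to markets in which partners also choose the terms of their partnership. The graph is arbitrary, agents have capacities, and the payoff pairs available on an edge may form any finite union of rational points, segments, and polygons. We give a deterministic polynomial algorithm that finds a strongly (pairwise) stable outcome or shows that there is none. For weak stability the existence question is NP-hard, but the two questions have the same answer after almost every translation of the contract sets along the diagonal.

## 1. INTRODUCTION

In a *matching market* agents form partnerships, and each partnership selects a *contract* that fixes the payoffs of its two members. An outcome is *strongly stable* if no pair has a contract that benefits one of them without harming the other. It is *weakly stable* if no pair has a contract that benefits both. In the model of Gale and Shapley [16] each pair has a single contract. In that of Shapley and Shubik [26] a pair may divide a fixed sum in any way. When the market does not have two sides, either model may lack a stable outcome, and the basic problem is to decide whether one exists.

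This problem has been solved one model at a time. Irving [18] treated single contracts with strict preferences. Capacities and parallel edges were added in [9, 19]. When ties are allowed, weak stability is NP-complete (Ronn [22]), while strong stability with unit capacities is polynomial (Scott [25], Kunysz [21]). Freely transferable payoffs were treated by Eriksson and Karlander [14] and, with capacities, by Biró, Kern, Paulusma, and Wojuteczky [8].

Linear programming applies to both basic models. For transferable payoffs this goes back to [26]. For single contracts it begins with Vande Vate [29] and Rothblum [23], and in nonbipartite graphs with Abeledo and Rothblum [2]. Abeledo and Blum [1] proved that a search for a stable matching may be confined to the extended support of any fractional one, and derived a polynomial algorithm from this. Teo and Sethuraman [27] gave another linear programming algorithm, and Kamiyama [20] extended the method of [1] to strong stability with ties.

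Between the two models lie markets with taxed transfers, budgets, or a mixture of fixed and negotiable terms. Most work on them assumes two sides [3, 4, 11, 13]. Chen, Deng, and Ghosh [10] decide strong stability in two-sided markets with budgets, under a consistency condition on the utilities. The closest nonbipartite work is that of Alkan and Tuncay [5], who assume unit capacities and continuous, strictly decreasing payoff frontiers. They describe the structure of the equilibria and give an adjustment procedure that reaches one in a bounded number of steps. That procedure is described as polynomial in [17], but we know of no proof of such a bound. Arunachaleswaran, Barman, and Rathi [6] give an approximation scheme for the two-sided piecewise linear case and leave exact polynomial computation open. Aziz [7, Appendix E] solves the two-sided case with polynomially many queries, though the implementation given there uses factorially many operations.

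Our main result, Theorem 5.2, is a polynomial algorithm for strong stability in an arbitrary graph with arbitrary capacities, when each contract set is a finite union of rational points, segments, and polygons. The sets need not be convex or connected, and ties are unrestricted. The theorem covers the existence problems of [1, 8, 9, 14, 18–21, 25] and every mixture of these models. For piecewise linear utilities it also decides existence in the model of [10] without the consistency condition. The algorithm is polynomial in the binary size of the input; we do not claim that it is strongly polynomial or practical.

The main step removes the distinction between fixed and negotiable terms. We replace each contract set by a strictly decreasing curve that misrepresents it only when some payoff falls in one of a few short intervals. Avoiding such an interval is a disjunction of two bounds on a payoff. Section 3 gives this reduction and shows that a single fractional outcome decides whether a set of bounds can be met. This is our counterpart of [1, Theorem 3.11]. Section 4 computes fractional outcomes by linear programming, and includes a full proof of the two-sided subroutine that this requires. Section 5 chooses among the disjunctions by 2-satisfiability, whose connection with the ordinal roommates problem was developed by Feder [15]. Section 6 treats weak stability.

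## 2. PRELIMINARIES

### 2.1. *Graphs and Computation*

Let $G=(V,E)$ be a finite graph without loops, with $V\ne\varnothing$. Parallel edges are allowed. We write $E(v)$ for the set of edges at $v$. Given positive integers $b(v)$, a *$b$-matching* is a set $\mu\subseteq E$ with $|\mu\cap E(v)|\le b(v)$ for all $v$, and $v$ is *full* if equality holds. Vector inequalities are coordinatewise. For $p\in\mathbb R^V$ and $e=uv$ we put $p|e=(p_u,p_v)$.

The *size* of rational data is the length of their binary encoding. We use the following standard facts (see [24]). Linear programs are solvable in polynomial time, and their vertices and finite optimal values have polynomial size. A rational number with a known bound on its size can be determined from polynomially many comparisons, by bisection and continued fractions. We also use polynomial algorithms for maximum weight matching [12] and for 2-satisfiability.

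### 2.2. *Markets and Stability*

A *market* $(G;b,F)$ assigns to each edge $e=uv$ a nonempty set $F_e\subseteq\mathbb R^2$ of *contracts* $c=(c_u,c_v)$. Each $F_e$ is a finite union of points, closed segments, and closed convex polygons, listed by their rational vertices. We may assume $b(v)\le |E(v)|+1$.

An *outcome* is a $b$-matching $\mu$ together with a contract $c^e\in F_e$, $c^e\ge0$, for each $e\in\mu$. The *threshold* of $v$ is the payoff that $v$ must give up to take a new partner:
$$p_v=\min\{c^e_v:e\in\mu\cap E(v)\}\ \text{ if $v$ is full},\qquad p_v=0\ \text{ otherwise}.$$
Say that $c$ *dominates* $z$ if $c\ge z$ and $c\ne z$. The outcome is *strongly stable* if no contract in $F_e$ dominates $c^e$ for $e\in\mu$, and no contract in $F_e$ dominates $p|e$ for $e\notin\mu$. *Weak stability* is defined in the same way, with domination replaced by strict inequality in both coordinates.

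Ordinal preferences are obtained by letting each $F_e$ be a single positive point. Transferable payoffs are obtained from the segments joining $(w_e,0)$ to $(0,w_e)$.

For $F\subseteq\mathbb R^2$ define
$$D(F)=\{z:z\le c\text{ for some }c\in F\},\qquad D^*(F)=\{z:\text{some }c\in F\text{ dominates }z\}.$$
A *certificate* is a $b$-matching $\mu$ together with a vector $p\ge0$ such that every $v$ with $p_v>0$ is full and
$$p|e\in D(F_e)\quad(e\in\mu),\qquad p|e\notin D^*(F_e)\quad(e\notin\mu).\tag{1}$$

**LEMMA 2.1.** *A market has a strongly stable outcome if and only if it has a certificate. A rational certificate yields such an outcome in polynomial time.*

*Proof.* The matching and thresholds of a strongly stable outcome form a certificate. Conversely, let $(\mu,p)$ be a certificate. For $e\in\mu$ choose $c^e\in F_e$ with $c^e\ge p|e$ and with largest coordinate sum. No contract dominates $c^e$, and the resulting thresholds are at least $p$. Since $D^*(F_e)$ is closed downward, the outcome is strongly stable. ■

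The sets $D(F_e)$ and $D^*(F_e)$ depend only on the undominated contracts. We may therefore replace each polygon by its sides, and each segment that does not have negative slope by its greater endpoint. From now on $F_e$ is a union of *pieces*, each of them a point or a segment of negative slope.

## 3. FRACTIONAL STABLE OUTCOMES

### 3.1. *Basic Definitions and Results*

A *regular market* $(G;f)$ consists of a simple graph and, for each edge $uv$, mutually inverse decreasing bijections $f_{uv},f_{vu}:\mathbb R\to\mathbb R$. These are piecewise linear, with finitely many rational pieces. The number $f_{uv}(t)$ is what $u$ receives when its partner $v$ receives $t$. All capacities are one.

A *fractional stable outcome with floor* $\ell\in\mathbb R^V$ is a pair $(x,p)\in\mathbb R^E\times\mathbb R^V$ such that, for all vertices $v$ and edges $uv$,
$$x\ge0,\qquad x(E(v))\le1,\tag{2}$$
$$p\ge\ell,\qquad p_u\ge f_{uv}(p_v),\tag{3}$$
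$$x_{uv}>0\ \Rightarrow\ p_u=f_{uv}(p_v),\qquad p_v>\ell_v\ \Rightarrow\ x(E(v))=1.\tag{4}$$
An edge is *tight* if its inequality in (3) holds with equality. The floor is $0$ unless otherwise stated; any other floor reduces to this one by translating the payoffs. If $x$ is integral, we call the outcome *stable* and identify $x$ with a matching.

Let $\mathrm{FSP}(G;f)$ and $\mathrm{SP}(G;f)$ be the sets of payoff vectors of the fractional stable outcomes and of the stable outcomes. For bipartite $G$ they coincide, because for fixed $p$ conditions (2) and (4) define a face of the bipartite matching polytope. For any $G$, membership of $p$ in $\mathrm{SP}(G;f)$ can be tested in polynomial time. One checks (3) and looks for a matching of tight edges covering $\{v:p_v>0\}$, which is a weighted matching problem.

The next two lemmas are versions of known facts (see [11] for two sides and [5] for general graphs). We prove the forms that we need.

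**LEMMA 3.1.** *A regular market has a fractional stable outcome for every floor.*

*Proof.* Take the floor to be $0$, and choose $H>0$ larger than every $f_{uv}(0)$. Orient each edge $e=uv$ arbitrarily and put $\varphi_e(p)=f_{uv}(p_v)-p_u$. By Kakutani's theorem there is a pair $(x,p)$ such that $x$ maximizes $\sum_e\varphi_e(p)x_e$ over $[0,2]^E$ and $p$ maximizes $\sum_v(x(E(v))-1)p_v$ over $[0,H]^V$.

If $p_v=H$, then $\varphi_e(p)<0$ for all $e\in E(v)$. This forces $x(E(v))=0$ and then $p_v=0$, a contradiction. So $p_v<H$, and hence $x(E(v))\le1$, with equality if $p_v>0$. In particular $x_e<2$. Hence $\varphi_e(p)\le0$, with equality if $x_e>0$. ■

**LEMMA 3.2.** *Let $(x,p)$ and $(y,q)$ be fractional stable outcomes, possibly with different floors, and suppose that $p$ and $q$ are each at least both floors. Put $P=\{v:p_v>q_v\}$ and $Q=\{v:q_v>p_v\}$. Then $x(E(v))=y(E(v))=1$ for $v\in P\cup Q$. Every edge in the support of $x$ or $y$ that meets $P\cup Q$ joins $P$ to $Q$.*

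*Proof.* Let $v\in Q$. Then $q_v$ exceeds its floor, so $y(E(v))=1$. If $y_{uv}>0$, then
$$q_u=f_{uv}(q_v)<f_{uv}(p_v)\le p_u,$$
so $u\in P$. Writing $C$ for the set of edges between $P$ and $Q$, we get $|Q|=y(C)\le|P|$. Symmetrically, $|P|=x(C)\le|Q|$. Thus equality holds throughout, and under both $x$ and $y$ the edges of $C$ exhaust the capacity of every vertex of $P\cup Q$. ■

### 3.2. *Bounds on Payoffs*

For $\ell=0$ the next theorem is the alternative of Alkan and Tuncay [5]: $\mathrm{SP}(G;f)$ is either empty or equal to $\mathrm{FSP}(G;f)$. Lower bounds in two-sided markets are studied in [3].

**THEOREM 3.3.** *Let $(x,p)$ be any fractional stable outcome with floor $\ell\ge0$. Then $\mathrm{SP}(G;f)$ contains a vector $q\ge\ell$ if and only if it contains $p$.*

*Proof.* Sufficiency is clear. For necessity, let $(\mu,q)$ be a stable outcome with $q\ge\ell$, and apply Lemma 3.2. On $P\cup Q$ the vector $x$ is a fractional perfect matching of a bipartite graph, so its support contains a perfect matching of $P\cup Q$. Add to this the edges of $\mu$ outside $P\cup Q$, where $p$ and $q$ agree. The result is a matching of edges that are tight for $p$. A vertex that it misses lies outside $P\cup Q$ and is missed by $\mu$, so it has $p_v=q_v=0$. ■

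Median properties like the following are familiar in this subject [5, 14, 27].

**LEMMA 3.4.** *The coordinatewise median $m$ of three vectors $p^1,p^2,p^3\in\mathrm{SP}(G;f)$ belongs to $\mathrm{SP}(G;f)$.*

*Proof.* Let $uv$ be an edge. At least two indices $h$ satisfy $p^h_u\le m_u$, and at least two satisfy $p^h_v\le m_v$. Some index satisfies both, so $m$ satisfies (3).

Let $(\mu^h,p^h)$ be stable outcomes, and let $h(v)$ be the least $h$ with $p^h_v=m_v$. Suppose that $uv\in\mu^{h}$, where $h=h(v)$. By Lemma 3.2, for every index $g$,
$$\operatorname{sign}(p^g_u-p^h_u)=-\operatorname{sign}(p^g_v-p^h_v).$$
Hence $p^h_u=m_u$ and $h(u)=h$. Giving each $v$ its partner in $\mu^{h(v)}$ therefore defines a matching. Its edges are tight for $m$, and $m_v=0$ at each vertex that it misses. ■

A *bound* is a condition $p_v\ge t$ or $p_v\le t$ with $t$ rational. A set of bounds is *attainable* if some member of $\mathrm{SP}(G;f)$ satisfies all of them.

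**COROLLARY 3.5.** *A nonempty finite set of bounds is attainable if all its subsets of one or two elements are.*

*Proof.* Use induction on the number of bounds. Given at least three, select three of them and, for each, take a stable payoff vector satisfying all the other bounds. Every bound holds for at least two of these vectors, and hence for their median. ■

### 3.3. *Problem Reduction*

We return to a general market $(G;b,F)$. Let $K$ consist of $0$ and all coordinates of endpoints of pieces. Let $H\ge1$ be an integer bounding their absolute values. Every certificate has $p_v\le H$ for all $v$. Given $\eta>0$, call $p\ge0$ *admissible* if none of its coordinates lies in an interval $(\kappa,\kappa+\eta)$ with $\kappa\in K$.

**LEMMA 3.6.** *One can compute in polynomial time a rational $\eta>0$ such that, if the market has a certificate, it has one with $p$ admissible.*

*Proof.* Consider the affine functions $p_v-\kappa$ for $v\in V$ and $\kappa\in K$. Add, for each segment $\sigma$ among the pieces of an $F_e$, an affine function of $p|e$ defining the line through $\sigma$. For every piece $\sigma$, the signs of these functions determine whether $p|e$ lies in $D(\sigma)$, in $\sigma$, and in $D^*(\sigma)=D(\sigma)\setminus\sigma$. So for fixed $\mu$ they determine whether $(\mu,p)$ is a certificate.

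Take the signs at a certificate. Maximize $\tau\le1$ subject to keeping the zero functions zero, the positive ones at least $\tau$, and the negative ones at most $-\tau$. The optimum is positive, and its size is bounded by a fixed polynomial $\pi$ in the input size $N$, whatever the signs. Thus $\eta=2^{-\pi(N)}$ will do. ■

Fix this $\eta$ and put $\varepsilon=\eta/(2H)$. Let $\sigma$ be a piece with endpoints $(\alpha_0,\beta_0)$ and $(\alpha_1,\beta_1)$, where $\alpha_0\le\alpha_1$ and $\beta_0\ge\beta_1$. Extend it leftward from the first endpoint with slope $-\varepsilon$, and downward from the second with slope $-1/\varepsilon$. This gives the graph of a decreasing bijection $f_\sigma$ of $\mathbb R$. Let $\Gamma_e$ be the graph of the maximum of the $f_\sigma$ over the pieces of $F_e$. This maximum is again a piecewise linear decreasing bijection, and it can be computed in polynomial time.

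**LEMMA 3.7.** *Let $p$ be admissible. Then $p|e\in D(F_e)$ if and only if $p|e$ lies on or below $\Gamma_e$. Further, $p|e\notin D^*(F_e)$ if and only if $p|e$ lies on or above $\Gamma_e$.*

*Proof.* Put $z=p|e$. It suffices to prove, for each piece $\sigma$, that
$$z\in D(\sigma)\iff z_2\le f_\sigma(z_1),\qquad z\in D^*(\sigma)\iff z_2<f_\sigma(z_1).\tag{5}$$
There are three cases.

(i) $z_1<\alpha_0$. Since $z_1\ge0$, we have $\beta_0<f_\sigma(z_1)<\beta_0+\eta$. By admissibility, all four conditions in (5) are equivalent to $z_2\le\beta_0$.

(ii) $z_2<\beta_1$. Symmetrically, all four are equivalent to $z_1\le\alpha_1$.

(iii) $z_1\ge\alpha_0$ and $z_2\ge\beta_1$. If $z_1>\alpha_1$, all four fail. Otherwise $(z_1,f_\sigma(z_1))\in\sigma$, and (5) follows because $f_\sigma$ is strictly decreasing. ■

We remove the capacities by Tutte's construction [28], variants of which are used for stability in [8, 9]. Put $L=H+1$. The regular market $(G';f')$ has vertices $v_1,\dots,v_{b(v)}$ for each $v\in V$, and vertices $e_u,e_v$ for each edge $e=uv$. We write $q(\cdot)$ for its payoffs. Its edges are

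- $v_ie_v$ for all $i$ and all $e\in E(v)$, with frontier $q(v_i)+q(e_v)=L$;
- $e_ue_v$ for each $e=uv$, with frontier $(L,L)-\Gamma_e$.

Let $\Phi$ be the following nonempty set of clauses, each a disjunction of at most two bounds:
$$q(e_v)\ge1\qquad(v\in V,\ e\in E(v)),\tag{6}$$
$$q(v_i)\le\kappa\ \text{ or }\ q(v_i)\ge\kappa+\eta\qquad(v\in V,\ i\le b(v),\ \kappa\in K).\tag{7}$$

**THEOREM 3.8.** *The market $(G;b,F)$ has a strongly stable outcome if and only if some $q\in\mathrm{SP}(G';f')$ satisfies $\Phi$. A rational such $q$ yields a strongly stable outcome in polynomial time.*

*Proof.* Suppose that a strongly stable outcome exists. By Lemmas 2.1 and 3.6 there is a certificate $(\mu,p)$ with $p$ admissible. For $e\in\mu$ put $z^e=p|e$, which is on or below $\Gamma_e$ by Lemma 3.7. For $e\notin\mu$ the same lemma lets us choose $z^e\in\Gamma_e$ with $z^e\le p|e$. Set
$$q(v_i)=p_v,\qquad q(e_v)=L-z^e_v.$$
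Then $q$ satisfies (3), (6), and (7). For $e\notin\mu$, match $e_u$ with $e_v$. For each $v$, match the vertices $e_v$ with $e\in\mu$ to distinct copies of $v$. All these edges are tight. If a copy of $v$ stays single, then $v$ is not full and $p_v=0$. So $q\in\mathrm{SP}(G';f')$.

Conversely, let $(\nu,q)$ be a stable outcome satisfying $\Phi$. Put
$$\mu=\{e=uv:e_ue_v\notin\nu\},\qquad p_v=\min_iq(v_i),\qquad z^e_v=L-q(e_v).$$
By (6) every $e_v$ is matched. So for $e\in\mu$ both $e_u$ and $e_v$ are matched to copies, and $\mu$ is a $b$-matching. If $p_v>0$, all copies of $v$ are matched and $v$ is full. By (7), $p$ is admissible.

The inequalities (3) say that $z^e\le p|e$ and that $z^e$ is on or below $\Gamma_e$. If $e\in\mu$, then at each end $v$ we have $z^e_v=q(v_i)\ge p_v$ for some $i$. Hence $p|e=z^e$ is on or below $\Gamma_e$. If $e\notin\mu$, then $z^e\in\Gamma_e$, so $p|e$ is on or above $\Gamma_e$. By Lemma 3.7, $(\mu,p)$ is a certificate, and Lemma 2.1 applies. ■

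## 4. COMPUTING FRACTIONAL STABLE OUTCOMES

We first solve bipartite regular markets by the Hungarian method. Its payoff adjustment follows a piecewise linear path, as in [4, 6]. Choosing the direction by an extremal product of slopes, and using such a product as a potential, are ideas found in [6]. We keep one product for each vertex. These products serve as the objective of a linear program that skips over the breakpoints of the path.

### 4.1. *A Parametric System*

Consider a bipartite graph with sides $A$ and $B$, where $|A|=k+1$ and $|B|=k\ge1$, and a rational system
$$p_i+r_{ij}p_j\ge c_{ij}\qquad(ij\text{ an edge},\ i\in A,\ j\in B),\tag{8}$$
with all $r_{ij}>0$. A *frame* is a spanning tree in which each vertex of $B$ has degree two. Every frame $T$ has the following properties.

(F1) Each nonempty $Y\subseteq B$ has more than $|Y|$ neighbors in $T$, because the $2|Y|$ edges at $Y$ form a forest.

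(F2) Root $T$ at any vertex $z$, and let $T_z$ consist of the edges from vertices of $B$ to their children. Every vertex other than $z$ has degree one in $T_z$. The degree of $z$ is zero if $z\in A$ and two if $z\in B$.

A solution of (8) is *critical* if its tight edges contain a frame. Fix $s\in A$ and a rational critical solution $p^0$. For a frame $T$, let $p^T(t)$ be the unique vector that is tight on $T$ and has $p_s=p^0_s-t$. Define $\lambda^T>0$ by $\lambda^T_s=1$ and $\lambda^T_i=r_{ij}\lambda^T_j$ for $ij\in T$. As $t$ grows, $p^T_i(t)$ falls at rate $\lambda^T_i$ and $p^T_j(t)$ rises at rate $\lambda^T_j$. The values of $t$ for which $p^T(t)$ satisfies (8) form a closed interval $I_T$, possibly empty.

**LEMMA 4.1.** *For each $t\ge0$ there is exactly one critical solution $p(t)$ with $p_s=p^0_s-t$. Its coordinates strictly decrease with $t$ on $A$ and strictly increase on $B$. In polynomial time one can test whether a solution is critical and, given $p(t)$, find a frame $T$ such that $I_T$ contains $[t,t']$ for some $t'>t$.*

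We call such a frame a *forward frame* at $t$.

*Proof.* Suppose that $p\ne q$ are critical and $p_s=q_s$. A critical solution has $p_i=\max_j(c_{ij}-r_{ij}p_j)$, so $p$ and $q$ differ on $B$. We may assume that $Y=\{j\in B:q_j>p_j\}$ is nonempty. Put $X=\{i\in A:q_i<p_i\}$. The neighbors of $Y$ in a frame tight for $q$ lie in $X$, so $|X|>|Y|$ by (F1). But $s\notin X$, and if $T$ is tight for $p$, the matching $T_s$ maps $X$ into $Y$. This contradiction proves uniqueness.

Now let $p$ be critical. Among the matchings of $B$ onto $A\setminus\{s\}$ that use tight edges, choose $M$ to minimize $\prod_{ij\in M}r_{ij}$. For each tight edge $ij\notin M$ draw an arc from $i$ to $M(j)$ with gain $r_{M(j)j}/r_{ij}$. By the choice of $M$, the product of the gains on any directed cycle is at most one.

Every vertex of $A$ is reachable from $s$. Otherwise (F1), applied to the partners of the unreachable vertices, would give an arc entering the unreachable set. So there is an arborescence of paths of largest gain from $s$. Its edges, together with $M$, form a frame $T$ with $r_{ij}\lambda^T_j\ge\lambda^T_i$ on every tight edge. This is a forward frame.

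Both $M$ and the arborescence are found by the usual assignment and shortest path algorithms, with products in place of sums. The construction produces a tight frame exactly when the given solution is critical, so it also tests criticality.

Finally, the union of the finitely many intervals $I_T$ is closed, contains $0$, and extends to the right of each of its points. It therefore contains $[0,\infty)$. Monotonicity follows because $p(t)=p^T(t)$ on $I_T$. ■

Define the *weights* of a frame by
$$w^T_z=\prod_{ij\in T_z}r_{ij}\qquad(z\in A\cup B).$$
Substituting $r_{ij}=\lambda^T_i/\lambda^T_j$ and using (F2), we find that $w^T_z\lambda^T_z=\prod_A\lambda^T_i/\prod_B\lambda^T_j$ for every $z$. Hence
$$w^T_j=r_{ij}w^T_i\qquad(ij\in T).\tag{9}$$

**LEMMA 4.2.** *If $0\le t<t'$, $t\in I_T$, and $t'\in I_{T'}$, then $w^{T'}\le w^T$.*

*Proof.* Put $\Delta_z=|p_z(t')-p_z(t)|>0$. An edge $ij\in T$ is tight at $t$ and satisfied at $t'$, so $r_{ij}\ge\Delta_i/\Delta_j$. Likewise $r_{ij}\le\Delta_i/\Delta_j$ for $ij\in T'$. By (F2), the products of $\Delta_i/\Delta_j$ over $T_z$ and over $T'_z$ are equal. ■

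Put $\delta=1/(2k)$. For a positive vector $w$, let $\mathrm{LP}(w,t)$ be the program
$$\min\Big\{\sum_{j\in B}w_jp_j+(1-\delta)\sum_{i\in A\setminus\{s\}}w_ip_i\ :\ p\text{ satisfies (8)},\ p_s=p^0_s-t\Big\}.$$

**LEMMA 4.3.** *If $t\ge0$, $t\in I_T$, and $w^T\le w\le(1+\delta)w^T$, then $p(t)$ is the unique optimal solution of $\mathrm{LP}(w,t)$.*

*Proof.* Use the variables $\xi_z=w^T_z(p_z-p_z(t))$. Then $\xi_s=0$, and by (9) the constraint of an edge $ij\in T$ reads $\xi_i+\xi_j\ge0$. Up to a constant the objective is $\sum_{z\ne s}\rho_z\xi_z$, where $\rho_j\in[1,1+\delta]$ on $B$ and $\rho_i\in[1-\delta,1-\delta^2]$ on $A\setminus\{s\}$.

Root $T$ at $s$. Give the edge from $z\ne s$ to its parent the multiplier $y=\sum\pm\rho_{z'}$. Here $z'$ runs over the subtree rooted at $z$, with sign $+$ on the side of $z$ and sign $-$ on the other side. The multipliers of the edges at $z$ add up to $\rho_z$, so
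$$\sum_{z\ne s}\rho_z\xi_z=\sum_{ij\in T}y_{ij}(\xi_i+\xi_j).$$
If $z\in B$, its subtree has equally many vertices on both sides, so $y>0$. If $z\in A$, its subtree has $m+1$ vertices in $A$ and $m\le k-1$ in $B$, so $y\ge1-(2m+1)\delta>0$. Thus the objective is nonnegative on the feasible set. It vanishes exactly when all of $T$ is tight, that is, at $p(t)$. ■

**LEMMA 4.4.** *Let rational limits $\underline p_i<p^0_i$ for $i\in A$ and $\overline p_j>p^0_j$ for $j\in B$ be given, where $\overline p_j=\infty$ is allowed. Let $t^*$ be the first $t$ at which a coordinate of $p(t)$ reaches its limit. Then $p(t^*)$ can be computed in polynomial time.*

*Proof.* Let $Z$ consist of $0$, $t^*$, and the finite endpoints of the intervals $I_T$. These numbers have polynomial size. So we can compute $\gamma>0$ such that distinct members of $Z$ differ by more than $\gamma$.

A *pivot* from $p(t)$, where $t<t^*$, finds a forward frame $T$ and follows $p^T$ until $I_T$ ends or a limit is reached. It arrives at a member of $Z\cap(t,t^*]$.

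We work in rounds, the first starting at $0$. Suppose that a round starts at $t_0\in Z$ with $t_0<t^*$, and let $w$ be the weight vector of a forward frame at $t_0$. Fix a polynomial linear programming algorithm. Call $t\ge t_0$ *good* if this algorithm, applied to $\mathrm{LP}(w,t)$, returns a critical solution strictly within all the limits. In that case the solution is $p(t)$ and $t<t^*$.

By Lemma 4.3, $t_0$ is good, while $p^0_s-\underline p_s$ is not. Bisection, keeping one good endpoint and one that is not good, yields $t_0\le a<a'\le a+\gamma$ with $a$ good and $a'$ not good. Pivot twice from $p(a)$, stopping if $t^*$ is reached. If it is not reached, the pivots end at members $t_1<t_2<t^*$ of $Z$, and the next round starts at $t_2$.

In this case $t_2>a+\gamma\ge a'$. Choose a frame $T$ with $a'\in I_T$. Lemma 4.2 gives $w^T\le w$. Since $a'<t^*$ is not good, Lemma 4.3 shows that $w_z>(1+\delta)w^T_z$ for some $z$. By Lemma 4.2 again, the weights of the next round are at most $w^T$. Thus $\prod_zw_z$ falls by a factor of more than $1+\delta$ from each round to the next.

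Choose $R\ge2$ of polynomial size with $1/R\le r_{ij}\le R$ for all edges. All weights lie between $R^{-k-1}$ and $R^{k+1}$, so there are $O(k^3\log R)$ rounds. Each starts at a member of $Z$ and takes polynomial time. ■

### 4.2. *Bipartite Graphs*

**LEMMA 4.5.** *A stable outcome of a bipartite regular market, with any rational floor, can be computed in polynomial time.*

*Proof.* Take the floor to be $0$, and call the sides $I$ and $J$. We maintain a vector $p$ satisfying (3) and a matching $\nu$ of tight edges that covers every $j\in J$ with $p_j>0$. Initially $\nu$ is empty, $p_j=0$ on $J$, and $p_i=\max\{0,\max_jf_{ij}(0)\}$ on $I$. The outcome is stable once no single vertex of $I$ has positive payoff.

Let $s$ be such a vertex, and search from it along alternating paths of tight edges. If the search reaches a single vertex of $J$, or a vertex of $I$ with payoff zero, switch $\nu$ along the path found. This disposes of $s$ and creates no new single vertex with positive payoff. We are also done with $s$ if its own payoff has fallen to zero.

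Otherwise the search reaches sets $A\subseteq I$ and $B\subseteq J$ such that $\nu$ matches $B$ onto $A\setminus\{s\}$, and the search tree is a frame. No tight edge joins $A$ to $J\setminus B$, so
$$\underline p_i=\max\{0,\ \max_{j\notin B}f_{ij}(p_j)\}<p_i\qquad(i\in A),$$
where $j$ ranges over neighbors of $i$. For $j\in B$ let $\overline p_j$ be the least breakpoint above $p_j$ of any $f_{ij}$, or $\infty$ if there is none. While the payoff of each $j\in B$ stays in $[p_j,\overline p_j]$, the constraints between $A$ and $B$ have the form (8).

Perform a *stage*: replace $p$ on $A\cup B$ by the vector $p(t^*)$ of Lemma 4.4, and replace $\nu$ there by $T_s$ for a frame $T$ that is tight at $p(t^*)$. If $B$ is empty, simply put $p_s=\underline p_s$. The limits, together with the fact that payoffs in $B$ rise, ensure that the invariants persist. Then search from $s$ again. All of $A\cup B$ is still reachable.

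After a stage, either a payoff in $A$ is zero, or the search reaches a new vertex of $J$, or a payoff in $J$ has reached a new breakpoint. Payoffs in $J$ never fall. So the number of stages is at most $|I|(|J|+1)$ plus the number of breakpoints.

It remains to bound the sizes of the numbers. At the end of a stage, some coordinate equals its limit. Each changed coordinate is therefore obtained from $0$, from a breakpoint, or from an earlier coordinate by applying at most $|V|$ affine pieces of the input functions. So a stage increases the largest size of a coordinate by at most an additive term that is polynomial in the input size. ■

### 4.3. *Arbitrary Graphs*

**THEOREM 4.6.** *For any regular market and any rational floor, the payoff vector of a fractional stable outcome can be computed in polynomial time.*

*Proof.* Take the floor to be $0$. Let $\tilde G$ have two copies $v',v''$ of each vertex and the edges $u'v''$ and $v'u''$ for each edge $uv$, with the inherited functions. A fractional stable outcome of $G$ with payoffs $p$ lifts to one of $\tilde G$ with payoffs $(p,p)$. Conversely, one of $\tilde G$ with payoffs $(p,p)$ gives one of $G$ by averaging the two copies of each edge.

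We claim that, for $\ell\ge0$,
$$\mathrm{FSP}(G;f)\text{ has a member}\ge\ell\iff\mathrm{SP}(\tilde G;f)\text{ has a member}\ge(\ell,\ell).\tag{10}$$
The forward implication follows by lifting, since $\tilde G$ is bipartite. For the converse, Lemma 3.1 gives a fractional stable outcome $(x,p)$ of $G$ with floor $\ell$. Theorem 3.3, applied to its lift, gives $(p,p)\in\mathrm{SP}(\tilde G;f)$. Averaging gives $p\in\mathrm{FSP}(G;f)$.

By Lemma 4.5 and Theorem 3.3, the right side of (10) can be decided in polynomial time.

The set $\mathrm{FSP}(G;f)$ is nonempty and bounded, and it is a finite union of polytopes with descriptions of polynomial size. To see this, fix the support of $x$, the vertices with $x(E(v))<1$, and an interval between consecutive breakpoints for each payoff. The lexicographically greatest member $p^*$ is a vertex of one of these polytopes, so it has polynomial size.

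Number the vertices $1,\dots,n$. Once $p^*_1,\dots,p^*_{h-1}$ are known, $p^*_h$ is the greatest $t\ge0$ for which the left side of (10) holds with
$$\ell=(p^*_1,\dots,p^*_{h-1},t,0,\dots,0).$$
It can therefore be determined exactly by polynomially many tests. ■

## 5. THE ALGORITHM

The algorithm rests on the following test.

**LEMMA 5.1.** *Given a regular market and a finite set of bounds, one can decide in polynomial time whether the set is attainable and, if it is, find a stable outcome that satisfies it.*

*Proof.* Every $p\in\mathrm{SP}(G;f)$ satisfies $p_v=\max\{0,\max_uf_{vu}(p_u)\}$, where $u$ ranges over the neighbors of $v$. Hence a bound $p_v\le t$ cannot be met if $t<0$. If $t\ge0$, it is equivalent on $\mathrm{SP}(G;f)$ to the bounds $p_u\ge f_{uv}(t)$ for all neighbors $u$. The given set thus reduces to a single condition $p\ge\ell$ with $\ell\ge0$.

Compute the payoff vector of a fractional stable outcome with floor $\ell$ by Theorem 4.6, and test it for membership in $\mathrm{SP}(G;f)$. By Theorem 3.3 this decides the question. A successful test also supplies the matching. ■

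**THE ALGORITHM.**

> **begin**
> &emsp;construct the regular market $(G';f')$ and the clauses $\Phi$ of Section 3.3
> &emsp;form $\Psi$ from $\Phi$ by replacing each bound $\beta$ with a Boolean variable $X_\beta$
> &emsp;**for** all bounds $\beta,\beta'$ in $\Phi$, possibly equal, **do**
> &emsp;&emsp;**if** $\{\beta,\beta'\}$ is not attainable **then** add the clause $\neg X_\beta\vee\neg X_{\beta'}$ to $\Psi$
> &emsp;**if** $\Psi$ is unsatisfiable **then** output "no strongly stable outcome" and **stop**
> &emsp;choose an assignment that satisfies $\Psi$
> &emsp;find $q\in\mathrm{SP}(G';f')$ satisfying every $\beta$ for which $X_\beta$ is true
> &emsp;output the outcome obtained from $q$ by Theorem 3.8
> **end**

**THEOREM 5.2.** *Let $(G;b,F)$ be a market on an arbitrary graph, with arbitrary capacities, in which each contract set is a finite union of rational points, segments, and convex polygons. In time polynomial in the size of the input, the algorithm finds a strongly stable outcome or correctly reports that none exists.*

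*Proof.* Suppose that a strongly stable outcome exists. By Theorem 3.8 some $q\in\mathrm{SP}(G';f')$ satisfies $\Phi$. Setting $X_\beta$ true exactly when $q$ satisfies $\beta$ gives a satisfying assignment of $\Psi$. So a negative answer is correct.

Suppose now that an assignment satisfies $\Psi$. The bounds whose variables are true form a nonempty set, and any one or two of them are attainable. By Corollary 3.5 the whole set is attainable, and Lemma 5.1 finds the required $q$. Each clause of $\Phi$ contains a bound from this set. So $q$ satisfies $\Phi$, and Theorem 3.8 yields a strongly stable outcome.

The market $(G';f')$ and the set $\Phi$ are constructed in polynomial time. The algorithm applies Lemma 5.1 $O(|\Phi|^2)$ times and solves one instance of 2-satisfiability. ■

## 6. WEAK STABILITY

Ronn's theorem [22] rules out an analogue of Theorem 5.2 for weak stability, unless P = NP. The difficulty remains even when no agent has two fixed contracts between which to be indifferent.

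**THEOREM 6.1.** *Deciding whether a market has a weakly stable outcome is NP-hard. This holds even if all capacities are one, each edge has either a single contract or transferable payoffs, and the edges of the first kind are pairwise disjoint.*

*Proof.* By [22], it is NP-complete to decide whether a roommates instance with ties has a weakly stable matching. Represent such an instance, without isolated vertices, by single contracts $c^e$ with coordinates in $(0,H)$. Replace each edge $e=uv$ by an edge between new agents $e_u,e_v$, with the same contract. For each $v$ add $|E(v)|-1$ auxiliary agents. Join each of them to every $e_v$ by an edge on which the sum $H$ can be divided freely.

Given a weakly stable matching with payoffs $p$, keep its edges, and match the auxiliary agents of each $v$ to the remaining agents $e_v$. Pay $p_v$ to every $e_v$ and $H-p_v$ to the auxiliary agents of $v$. This outcome is weakly stable.

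Conversely, take a weakly stable outcome of the new market. For each $v$, some $e_v$ is not matched to an auxiliary agent. Call its payoff $p_v$; then $p_v<H$. By stability, each auxiliary agent of $v$ receives at least $H-p_v>0$ and so is matched. Hence this $e_v$ is unique, and every other $e'_v$ receives at most $p_v$. The single contracts in use therefore form a matching of the original instance with payoffs $p$. A pair blocking that matching would also block the given outcome. ■

Such instances are exceptional. For $\theta\in\mathbb R^E$, let $F^\theta_e=F_e+(\theta_e,\theta_e)$.

**THEOREM 6.2.** *For each market $(G;b,F)$ there is a finite union of hyperplanes in $\mathbb R^E$ outside which $(G;b,F^\theta)$ has a weakly stable outcome if and only if it has a strongly stable one. For rational $\theta$ outside this union, the algorithm therefore decides weak stability as well.*

*Proof.* For a $b$-matching $\mu$, let $\Theta_\mu$ be the set of $\theta$ for which some $p\ge0$ has the following properties: it vanishes at the vertices that are not full; $p|e\in D(F^\theta_e)$ for $e\in\mu$; and no contract of $F^\theta_e$ exceeds $p|e$ in both coordinates for $e\notin\mu$. These conditions define a finite union of polyhedra in $(p,\theta)$. Hence $\Theta_\mu$ is a finite union of polyhedra, and the boundaries of all the sets $\Theta_\mu$ lie in finitely many hyperplanes.

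Let $\theta$ avoid these hyperplanes, and suppose that there is a weakly stable outcome with matching $\mu$. Then $\theta$ is an interior point of $\Theta_\mu$. Increase $\theta_e$ slightly for every $e\notin\mu$, staying within $\Theta_\mu$, and take a corresponding $p$. For $e\notin\mu$, no contract $c$ of the original set $F^\theta_e$ satisfies $c\ge p|e$. So $(\mu,p)$ is a certificate for $(G;b,F^\theta)$, and Lemma 2.1 gives a strongly stable outcome. The converse holds because strong stability implies weak stability. ■
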